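# When Does Sampler-Robust Optimization Absorb Simulation Error?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampler-robust optimization evaluates a decision under the worst generator in a parameter ball. Its certificate credits a *population slack* against the Monte Carlo error, but the slack is only known to be nonnegative. We ask which latent distributions guarantee that it is positive. For generators that can rescale and shift their input, we answer this for all probability laws in all dimensions: they are the Gaussians and one explicit heavy-tailed family containing the Student laws. For these laws, the empirical worst case bounds the true objective with no correction term, outside an event of exponentially small probability. For every other law, that bound can fail with limiting probability arbitrarily close to one, even when the generator is exactly specified. Under Gaussian noise we also prove an explicit lower bound on the slack that is sharp in both the radius and the latent dimension. Dense input layers do not remove the dichotomy.

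## 1 Introduction

A generative model reaches a decision problem through simulation: latent noise is pushed through a learned map, and the resulting losses are averaged. Zhang and Li (2026) proposed *sampler-robust optimization* (SRO), which replaces this average by its worst case over perturbations of the generator's parameters. Their main guarantee has the form

$$J^\star(\omega)\le \hat U_N(\omega)+\varepsilon_N-\bar\mu. \tag{1.1}$$

Here $J^\star$ is the true objective, $\hat U_N$ the empirical worst case, $\varepsilon_N$ the simulation error, and $\bar\mu\ge0$ the population slack. The slack is what lets robustification absorb simulation error. The paper does not bound it away from zero, although a commented-out remark in its source expects positivity in most nondegenerate cases. The choice of Gaussian latent noise is presented as a convenience.

This raises a question: *does absorption depend on the latent distribution?* A small example shows that it can. Let $Z$ be uniform on $[-\sqrt3,\sqrt3]$, let the generator be $aZ+b$, and let $f(y)=\frac{18}5y^2-y^4$. Then

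$$\mathbb E f(aZ+b)=\tfrac95-\tfrac95(a^2-1)^2-6b^2\left(a^2-\tfrac35\right)-b^4 .$$

If the true parameter is $(1,0)$, no perturbation with $a\ge0.78$ raises the expected loss. The slack is zero, while the simulation error is of order $N^{-1/2}$.

Existing robustness theory does not say when this happens. For Wasserstein ambiguity sets, certificates without a correction term hold at radius of order $N^{-1/2}$ under a nondegeneracy condition (Azizian et al., 2023; Le and Malick, 2024). That adversary moves each sample separately, whereas the SRO adversary moves all samples with one parameter vector. Later work on generative ambiguity sets bounds the adversary's gain from above (Zhang et al., 2026), but absorption needs a bound from below.

The closest mathematical precedent is in scale-space theory. There, a causality axiom singles out the Gaussian among suitably regular smoothing kernels (Koenderink, 1984; Babaud et al., 1986; Yuille and Poggio, 1986). We borrow the idea that forbidding a local configuration forces a differential equation on the kernel. Poisson and Student kernels are also known to solve elliptic equations (Felsberg and Sommer, 2002; Caffarelli and Silvestre, 2007). Our classification assumes no density, symmetry or moments, and it includes skewed and degenerate laws.

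**Contributions.**

- We determine all latent laws that guarantee positive slack. The same condition decides whether the uncorrected certificate $J^\star\le\hat U_N$ is guaranteed to hold asymptotically.
- For Gaussian noise, we give a sharp lower bound on the slack and identify the radius at which the correction in (1.1) can be dropped.
- We extend the classification to dense input layers with independent or spherical noise, and show that failure persists in ReLU networks of any depth.

## 2 The Slack of a Worst-Case Sampler

### 2.1 Formulation

We fix the context and omit it from the notation. Let $Z\sim\nu$ be latent noise in $\mathbb R^m$, let $G_\theta$ be a generator with finite-dimensional parameter $\theta$, and let $f(\omega,y)$ be the loss of decision $\omega\in\mathcal W$ at outcome $y$. Write $J_\theta(\omega)=\mathbb E f(\omega,G_\theta(Z))$ and $J^\star=J_{\theta^\star}$, where $\theta^\star$ is the true parameter.

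Let $\Theta_\rho$ be the ball of radius $\rho$ around the fitted parameter $\hat\theta$. For i.i.d. draws $z_1,\dots,z_N\sim\nu$, define

$$U(\omega)=\sup_{\theta\in\Theta_\rho}J_\theta(\omega),\qquad \hat U_N(\omega)=\sup_{\theta\in\Theta_\rho}\frac1N\sum_{i=1}^N f(\omega,G_\theta(z_i)).$$

The SRO decision $\hat\omega$ minimizes $\hat U_N$. The slack is $\mu(\omega)=U(\omega)-J^\star(\omega)$, and $\bar\mu=\inf_\omega\mu(\omega)$. Let $\sigma(\omega)^2$ be the variance of the loss under the true sampler. There is simulation error to absorb only when $\sigma(\omega)>0$.

We make two structural assumptions. Coverage is *strict*: the true law is produced by a parameter lying a distance $\gamma>0$ inside the ball. The input is *adjustable*: replacing $z$ by $az+b$, with $(a,b)$ near $(1,0)$, amounts to a small change of $\theta$. Adjustability holds whenever the noise enters only through a trainable layer $Wz+c$, as in the experiments of Zhang and Li.

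### 2.2 Latent laws that guarantee slack

Let $B$ and $V$ be independent standard Brownian motions in $\mathbb R$ and $\mathbb R^m$. Define $\mathcal H_m$ as the set of laws of

$$z_0+\int_0^\infty e^{\tau B_t-t}\left(\beta\,dt+\Sigma^{1/2}dV_t\right),\qquad z_0,\beta\in\mathbb R^m,\quad \tau\ge0,\quad \Sigma\succeq0. \tag{2.1}$$

The case $\tau=0$ gives the Gaussians. For $\tau>0$, put $\alpha=2/\tau^2$. Then $\beta=0$ gives the multivariate Student laws with $\alpha$ degrees of freedom.

For $m=1$ and $\tau>0$, the laws are known explicitly (Dufresne, 1990; Paulsen, 1993; Baldi et al., 2001). Apart from point masses, they are affine images of the densities proportional to

$$(1+x^2)^{-(\alpha+1)/2}e^{\alpha\beta\arctan x}\quad(\Sigma=\tau^2),\qquad x^{-\alpha-1}e^{-1/x}\mathbf 1_{x>0}\quad(\Sigma=0). \tag{2.2}$$

Every linear functional of (2.1) has law in $\mathcal H_1$, with the same $\tau$. Hence the only members of $\mathcal H_m$ with all moments finite are Gaussian.

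**Theorem 2.1 (Informal).** *The slack is positive for every adjustable generator with strict coverage and every bounded loss of positive variance if and only if $\nu\in\mathcal H_m$. For these laws, $J^\star\le\hat U_N$ holds uniformly over decisions with probability $1-O(e^{-cN})$. For any other law, it can fail at the SRO decision with limiting probability arbitrarily close to one.*

Appendix A contains the formal statements and proofs.

**Mean-value interpretation.** Stopping the integral (2.1) early expresses $\nu$ as a mixture of slightly rescaled and shifted copies of itself. The true sampler is then an average of nearby samplers, so one of them is worse unless they all tie. The proof rules out ties, and shows that no other mechanism guarantees slack.

**Three classes of latent laws.**

1. *Gaussian laws.* The slack is positive, with the explicit bound of Section 3.
2. *The other members of $\mathcal H_m$.* The slack is positive, but the noise has power-law tails.
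3. *All remaining laws.* The slack can vanish. This class includes uniform, truncated normal, logistic and Laplace noise, and every non-Gaussian finite mixture of Gaussians.

Inequality (1.1) extends to latent laws with Gaussian-type concentration, as Zhang and Li note. Among those laws, however, only the Gaussians guarantee that its slack term contributes anything.

## 3 Sizing the Radius under Gaussian Noise

Let $\nu=\mathcal N(0,I_m)$, and let $\ell(z)$ be the loss as a function of the noise, at the covering parameter. Put

$$\kappa=\frac{\mathbb E|\nabla\ell(Z)|^2}{\operatorname{Var}\ell(Z)}.$$

The Poincaré inequality gives $\kappa\ge1$, and $\kappa\le L^2/\sigma^2$ if $\ell$ is $L$-Lipschitz.

**Theorem 3.1 (Informal).** *If $r\le\sqrt m$ is the coverage margin measured in latent units, then*

$$\mu\ \ge\ \frac\sigma4\left(\frac{r}{12\sqrt{m+\kappa}}\right)^{\kappa}. \tag{3.1}$$

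*For each $\kappa\in\{4,8,\dots\}$ and $m\ge32\kappa$, there is an example with $\mu\le\sigma(5r/\sqrt m)^\kappa$.*

The bound does not involve the number of parameters. It also applies at stationary points of $\theta\mapsto J_\theta(\omega)$, where first-order sharpness is zero.

Comparing (3.1) with the simulation error shows that a margin of order $N^{-1/(2\kappa)}$ removes the correction term, up to the entropy of $\mathcal W$. In the extremal examples, any margin of smaller order leaves a failure probability tending to $1/2$. The $N^{-1/2}$ calibration familiar from Wasserstein robustness can therefore be far too small for SRO.

## 4 Dense Layers and Deep Generators

A dense input layer lets the adversary apply any affine map near the identity to the noise. One might expect this freedom to restore the slack for the usual non-Gaussian latents. Theorem A.3 shows that it does not. For independent or spherically symmetric noise of finite variance, dense layers guarantee slack exactly when every coordinate has law in $\mathcal H_1$.

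Depth and width do not restore it either. With i.i.d. logistic noise, for example, take any leaky-ReLU network with nondecreasing widths. At almost every parameter value, there is a smooth loss for which the slack is zero and the uncorrected certificate fails.

## 5 Conclusion

Whether SRO is guaranteed to absorb simulation error is a property of the latent law. Among light-tailed laws, for generators with adjustable input, that property characterizes the Gaussian. The negative results are worst-case statements over smooth losses at sufficiently small fixed radii, and a particular loss may have slack under any noise. The classification for dense layers with dependent, non-spherical noise remains open.

## Appendix A. Formal Guarantees and Proofs

### A.1 Assumptions and setup

All maps are Borel, all expectations $J_\theta(\omega)$ are assumed to exist, and probabilities are conditional on $\hat\theta$. Put $e=(1,0)\in(0,\infty)\times\mathbb R^m$ and

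$$d(a,b)=\sqrt{m(a-1)^2+|b|^2},\qquad u_\ell(a,b)=\mathbb E\,\ell(aZ+b).$$

- **(B1) Strict coverage.** For some $\theta^\circ$ with $\gamma:=\rho-\|\theta^\circ-\hat\theta\|>0$, the outputs $G_{\theta^\circ}(Z)$ and $G_{\theta^\star}(Z)$ have the same law.
- **(B2) Adjustable input.** There is $K>0$ such that, for all $a>0$ and $b\in\mathbb R^m$, some $\theta$ with $\|\theta-\theta^\circ\|\le K\,d(a,b)$ satisfies $G_\theta(z)=G_{\theta^\circ}(az+b)$ for all $z$.
- **(B3) Regular decisions.** The set $\mathcal W$ is compact, with covering numbers $N_{\mathcal W}(\cdot)$. The loss is $L_\omega$-Lipschitz in $\omega$, and $\sigma>0$ on $\mathcal W$.

For a first layer $Wz+c$ and the Euclidean norm, the substitution $(W,c)\mapsto(aW,c+Wb)$ gives (B2) with $K=\|W\|_{\rm op}$.

Under (B1) and (B2), the centered loss $\ell=f(\omega,G_{\theta^\circ}(\cdot))-J^\star(\omega)$ has variance $\sigma(\omega)^2$ and satisfies

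$$u_\ell(e)=0,\qquad u_\ell(a,b)\le\mu(\omega)\quad\text{whenever } d(a,b)\le\gamma/K. \tag{A.1}$$

We say that a generator **fails at $\theta^\star$** if the following holds for every $\eta>0$. There is a bounded, smooth, Lipschitz loss on $\mathcal W=\{-1,1\}$ with $\sigma(\pm1)>0$ such that, for $\hat\theta=\theta^\star$ and every sufficiently small $\rho>0$,

$$\mu(\pm1)=0,\qquad \liminf_{N\to\infty}\mathbb P\big(\hat U_N(\hat\omega)<J^\star(\hat\omega)\big)\ge1-\eta .$$

### A.2 Formal theorems

**Theorem A.1 (Classification).** *Let $\nu$ be any Borel probability measure on $\mathbb R^m$.*

*(i) Suppose $\nu\in\mathcal H_m$, (B1) and (B2) hold, and $|f|\le L$. Then $\mu(\omega)>0$ whenever $\sigma(\omega)>0$. If (B3) also holds, then $\bar\mu>0$, and for $0<\mu_0\le\bar\mu$,*

$$\mathbb P\big(\hat U_N(\omega)<J^\star(\omega)\text{ for some }\omega\big)\le N_{\mathcal W}\!\left(\frac{\mu_0}{8L_\omega}\right)\exp\!\left(-\frac{N\mu_0^2}{8L^2}\right). \tag{A.2}$$

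*(ii) If $\nu\notin\mathcal H_m$, the generator $G_{(a,b)}(z)=az+b$ fails at $e$.*

**Theorem A.2 (Sharp Gaussian slack).** *Let $\nu=\mathcal N(0,I_m)$.*

*(i) Assume (B1) and (B2), and put $r=\min\{\gamma/K,\sqrt m\}$. Suppose the function $\ell$ in (A.1) is nonconstant and locally Lipschitz, with $\nabla\ell$ of polynomial growth. Then (3.1) holds.*

*(ii) Assume in addition (B3), and that $z\mapsto f(\omega,G_\theta(z))$ is $L$-Lipschitz for all $\omega\in\mathcal W$ and $\theta\in\Theta_\rho$. If $\sigma\ge\sigma_0>0$ and $\kappa\le\kappa_0$ on $\mathcal W$, then (A.2) holds with $\mu_0$ equal to the right side of (3.1) at $(\sigma_0,\kappa_0)$.*

*(iii) Let $\kappa$ be a positive multiple of $4$ and take $\hat\theta=\theta^\star$. In each of the following settings there is a polynomial loss with this value of $\kappa$ and the stated slack.*

- *For the generator $az+b$ at $\theta^\star=e$, with the ball $\{d\le\rho\}$ and $m\ge32\kappa$: $\ \mu\le\sigma(5\rho/\sqrt m)^\kappa$.*
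- *For the dense generator $w\cdot z+c$ at $\theta^\star=(e_1,0)$, with any $m$: $\ \mu\le C_\kappa\rho^\kappa$.*

*In both settings, $\mathbb P(\hat U_N<J^\star)$ tends to $1/2$ if $N^{1/(2\kappa)}\rho_N\to0$, and to $0$ if $N^{1/(2\kappa)}\rho_N\to\infty$.*

**Theorem A.3 (Dense and deep generators).** *Suppose $\mathbb E|Z|^2<\infty$, and that $Z$ has independent coordinates or is spherically symmetric.*

*(i) If every coordinate has law in $\mathcal H_1$, then Theorem A.1(i) holds without the hypothesis $\nu\in\mathcal H_m$ for all generators in which $z$ enters only through a freely trainable layer $Wz+c$.*

*(ii) If the law of $Z_j$ is not in $\mathcal H_1$, the generator $w\cdot z+c$ fails at $(e_j,0)$.*

*(iii) Suppose the coordinates are independent, with real-analytic densities on $\mathbb R$, and none has law in $\mathcal H_1$. Let $G_\theta$ be a feedforward ReLU or leaky-ReLU network. If $G_{\theta^\star}$ is injective and all its preactivations are nonzero at some input, then the generator fails at $\theta^\star$.*

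### A.3 Proof of Theorem A.1

Consider a family of $C^2$ functions $u_\ell$ depending linearly on $\ell$, and fix a base point. Call $\ell$ a *trap* if $\nabla u_\ell=0$ and $\nabla^2u_\ell\prec0$ at that point.

**Lemma A.4.** *If there is no trap, then there are a nonzero $Q\succeq0$ and a vector $v$ such that, at the base point, $\frac12\langle Q,\nabla^2u_\ell\rangle+v\cdot\nabla u_\ell=0$ for all $\ell$.*

*Proof.* The subspace $\{\nabla^2u_\ell:\nabla u_\ell=0\}$ misses the open cone of negative definite matrices. Separation gives a nonzero $Q\succeq0$ orthogonal to this subspace. Hence $\langle Q,\nabla^2u_\ell\rangle$ is a linear function of $\nabla u_\ell$. ∎

For $\lambda\in\mathbb R$, define the diffusion

$$a_t=e^{\tau B_t-\lambda t},\qquad b_t=\int_0^ta_s\left(\beta\,ds+\Sigma^{1/2}dV_s\right).$$

Its infinitesimal generator is

$$\mathcal A=\tfrac{\tau^2}2a^2\partial_a^2+\left(\tfrac{\tau^2}2-\lambda\right)a\,\partial_a+\tfrac{a^2}2\operatorname{tr}(\Sigma\nabla_b^2)+a\,\beta\cdot\nabla_b .$$

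For $\ell\in C_c^\infty(\mathbb R^m)$, the function $u_\ell$ is smooth for any $\nu$, since locally in $(a,b)$ only a compact set of values of $Z$ contributes. If $\tilde\ell(z)=\ell(a_0z+b_0)$, then $\mathcal Au_{\tilde\ell}(e)=\mathcal Au_\ell(a_0,b_0)$. Therefore

$$\mathcal Au_\ell(e)=0\ \text{ for all }\ell\in C_c^\infty\quad\Longrightarrow\quad \mathcal Au_\ell\equiv0\ \text{ for all }\ell\in C_c^\infty. \tag{A.3}$$

**Lemma A.5.** *If $\nu\notin\mathcal H_m$, then some $\ell\in C_c^\infty(\mathbb R^m)$ is a trap at $e$.*

*Proof.* Suppose there is no trap, and take $Q$ and $v$ from Lemma A.4. Let $\tau^2$ be the $(a,a)$ entry of $Q$ and $c$ its $(b,a)$ block.

Replacing $Z$ by $Z-z_0$ changes coordinates by $(a,b)\mapsto(a,b+(a-1)z_0)$, which turns $c$ into $c+\tau^2z_0$. We can thus make $c=0$ when $\tau>0$. When $\tau=0$, positive semidefiniteness already gives $c=0$. So we may write $Q=\operatorname{diag}(\tau^2,\Sigma)\ne0$ and $v=(\tau^2/2-\lambda,\beta)$.

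By (A.3) and Itô's formula, $u_\ell(a_t,b_t)$ is a bounded martingale. For every almost surely finite stopping time $T$, with $Z$ independent of the diffusion, this gives

$$Z\overset{d}{=}a_TZ+b_T .$$

Let $\varphi$ be the characteristic function of $Z$. There are three cases.

- If $\lambda>0$, then $a_t\to0$ and $b_t$ converges, so $Z\overset d=b_\infty$. Rescaling time puts this in the form (2.1).
- If $\lambda<0$, or $\lambda=0<\tau$, stop when $a_t=2$. Then $|\varphi(\xi)|\le|\varphi(2\xi)|$, so $|\varphi(\xi)|\ge|\varphi(2^{-n}\xi)|\to1$. Thus $\nu$ is a point mass, which lies in $\mathcal H_m$.
- If $\lambda=\tau=0$, take $T=1$. Then $|\varphi(\xi)|=|\varphi(\xi)|e^{-\xi^\top\Sigma\xi/2}$. Since $\varphi\ne0$ near the origin, $\Sigma=0$ and hence $Q=0$.

Each case is a contradiction. ∎

**Lemma A.6.** *Let $\nu\in\mathcal H_m$ and let $O$ be a neighborhood of $e$. There is a set $S\subset O$ such that, for every bounded Borel $\ell$:*

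*(a) if $u_\ell\le0$ on $O$ and $u_\ell(e)=0$, then $u_\ell=0$ on $S$;*

*(b) if $u_\ell=0$ on $S$, then $\ell=0$ $\nu$-almost surely.*

*Moreover, for $(a,b)\in S$, the law of $aZ+b$ is absolutely continuous with respect to $\nu$.*

*Proof.* Take $\lambda=1$. If $\tau=0$, absorb $\beta$ into $z_0$. Translate so that $z_0=0$, and restrict $b$ and $\ell$ to the span of $\beta$ and the range of $\Sigma$. This subspace carries $\nu$. If it is trivial, take $S=\{e\}$. Otherwise we may assume it is $\mathbb R^m$, which leaves three cases.

1. $\tau=0$ and $\Sigma\succ0$. Then $\mathcal A$ is parabolic with time variable $a$. Let $S$ be a small ball around $e$ in the slice $\{a=1\}$.
2. $\tau>0$ and $\Sigma\succ0$. Then $\mathcal A$ is elliptic. Let $S$ be a small ball around $e$.
3. $\tau>0$ and $\Sigma$ has rank $m-1$. Choose linear coordinates in which $\beta=\frac{\tau^2}2e_1$ and $\Sigma=\tau^2\operatorname{diag}(0,I)$. Writing $b=(b_1,b')$ and $\alpha=2/\tau^2$,
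$$\tfrac{\alpha}{a}\mathcal A=a\,\partial_a^2+(1-\alpha)\partial_a+a\,\Delta_{b'}+\partial_{b_1}.$$
This is parabolic with time variable $-b_1$. Let $S$ be a small ball around $e$ in the slice $\{b_1=0\}$.

*Step 1: densities.* In cases 1 and 2, conditioning on $B$ shows that $\nu$ is a mixture of nondegenerate Gaussians. It therefore has a positive density.

In case 3 we use a Mehler-type kernel, of the kind familiar from Bessel processes (Pitman and Yor, 1982), and verify it directly. Write $z=(x,y)\in\mathbb R\times\mathbb R^{m-1}$. For $x>0$ and $\xi\in\mathbb R^{m-1}$, put

$$h(x,\xi)=|\xi|\coth(x|\xi|),\qquad q(x,\xi)=\frac1{\Gamma(\alpha)}\left(\frac{|\xi|}{\sinh(x|\xi|)}\right)^{\alpha+1},$$

extended smoothly to $\xi=0$. These functions satisfy

$$\partial_xh=|\xi|^2-h^2<0,\qquad \partial_xq=-(\alpha+1)hq,\qquad h\ge\max\{1/x,|\xi|\}. \tag{A.4}$$

The map $(x,\xi)\mapsto(h,\xi)$ is a diffeomorphism onto the cone $\mathcal C=\{h>|\xi|\}$. For a Schwartz function $\Phi$ on $\mathbb R^m$, define

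$$\mathcal T\Phi(x,y)=\frac{\mathbf 1_{x>0}}{(2\pi)^{m-1}}\int e^{i\xi\cdot y}\,q(x,\xi)\,\Phi\big(h(x,\xi),\xi\big)\,d\xi .$$

We claim that $\mathcal T$ is continuous from Schwartz space to $L^1(\mathbb R^m)$. The $L^1$ norm of an inverse Fourier transform is unchanged by dilating the symbol, and is bounded by a constant times the symbol's Sobolev $H^m$ norm. In the variable $\zeta=x\xi$, the symbol is

$$x^{-\alpha-1}\,q(1,\zeta)\,\Phi\big(h(1,\zeta)/x,\ \zeta/x\big).$$

Here $q(1,\cdot)$ is Schwartz, and $h(1,\cdot)\ge1$ has bounded derivatives of every positive order. For $x\ge1$, differentiation produces only bounded factors. For $x<1$, the decay of $\Phi$ absorbs every power of $1/x$. Thus $\|\mathcal T\Phi(x,\cdot)\|_1$ is at most $\min\{1,x^{-\alpha-1}\}$ times a Schwartz seminorm of $\Phi$. This proves the claim.

The function $\mathcal T\Phi$ depends only on $\Phi|_{\mathcal C}$, and for $a>0$, $e^{-ah}$ agrees on $\mathcal C$ with a Schwartz function. So $p_a=a^\alpha\mathcal T(e^{-ah})$ is well defined and integrable. Scaling gives $p_a(z)=a^{-m}p_1(z/a)$, and evaluating the symbol at $\xi=0$ gives $\int p_1=1$.

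By (A.4), the symbol $k=a^\alpha qe^{-ah}$ solves

$$a\,\partial_a^2k+(1-\alpha)\partial_ak-a|\xi|^2k=\partial_xk,$$

and $p_a$ vanishes to infinite order at $x=0$. Hence, for $\ell\in C_c^\infty$, the bounded function

$$\tilde u(a,b)=\int\ell(z+b)\,p_a(z)\,dz=\int\ell(az+b)\,p_1(z)\,dz$$

satisfies $\mathcal A\tilde u=0$. The martingale $\tilde u(a_t,b_t)$ converges to $\ell(b_\infty)$, so $\int\ell\,p_1=\mathbb E\,\ell(b_\infty)$. Thus $p_1$ is the density of $\nu$.

For each $x>0$, the function $p_1(x,\cdot)$ is nonzero, and it is real-analytic because its symbol decays exponentially. So $\nu$ is equivalent to Lebesgue measure on $\{x>0\}$. The absolute continuity assertion now follows in all three cases.

*Step 2: proof of (a).* For $\ell\in C_c^\infty$, the Markov property gives $u_\ell(a_t,b_t)=\mathbb E[\ell(b_\infty)\mid\mathcal F_t]$. Itô's formula then gives $\mathcal Au_\ell(e)=0$, and (A.3) gives $\mathcal Au_\ell\equiv0$.

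Now let $\ell$ be bounded and Borel, and approximate it boundedly and almost everywhere by test functions. Since $\nu$ has a density, $u_\ell$ is a continuous distributional solution of $\mathcal Au=0$. It is smooth by interior regularity. The strong maximum principle gives (a): Hopf's in case 2, and that of Nirenberg (1953) in cases 1 and 3. The latter states that a solution attaining an interior maximum is constant on the connected component of its time slice through that point.

*Step 3: proof of (b).* In case 1, the Gaussian convolution $u_\ell(1,\cdot)$ is real-analytic, so it vanishes everywhere. The Gaussian has a nowhere vanishing Fourier transform, so $\ell=0$ almost everywhere.

In case 2, $\mathcal A$ is elliptic with analytic coefficients. So $u_\ell$ is real-analytic and vanishes identically. As $a\to0$, $u_\ell(a,\cdot)\to\ell$ in distributions, and again $\ell=0$ almost everywhere.

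In case 3, $\Lambda(\Phi)=\int\ell\,\mathcal T\Phi$ is a tempered distribution supported in $\overline{\mathcal C}$, and

$$u_\ell\big(a,(0,b')\big)=a^\alpha\,\Lambda\big(e^{-ah-ib'\cdot\xi}\big).$$

The last factor is the Fourier–Laplace transform of $\Lambda$. It is holomorphic on $\{\operatorname{Re}a>|\operatorname{Im}b'|\}$ and determines $\Lambda$ (Hörmander, 1990, §7.4). It vanishes on an open set of real $(a,b')$, so $\Lambda=0$.

Every product $\chi_1(x)\chi_2(\xi)$ of test functions on $(0,\infty)$ and $\mathbb R^{m-1}$ equals $q\,\Phi(h,\xi)$ for some $\Phi\in C_c^\infty(\mathcal C)$. So $\ell$ annihilates all products $\chi_1(x)\check\chi_2(y)$. Their span is dense in $L^1(\{x>0\})$, which proves (b). ∎

**Lemma A.7.** *Let $\ell$ and $\psi$ be bounded, smooth, Lipschitz functions of the outcome. Suppose that:*

1. *$\psi(G_{\theta^\star}(Z))$ has mean zero and positive variance;*
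2. *for each $M\in\mathbb R$, $\theta^\star$ is a local maximizer of $\theta\mapsto\mathbb E(\ell+M\psi)(G_\theta(Z))$;*
3. *near $\theta^\star$, both $\ell(G_\theta(z))$ and $\psi(G_\theta(z))$ are Lipschitz in $\theta$, with a constant in $L^2(\nu)$.*

*Then the generator fails at $\theta^\star$.*

*Proof.* Put $f(\omega,\cdot)=\ell+\omega M\psi$ with $M>0$. Both decisions have the same true value $J^\star$. They have positive variance for large $M$, and zero slack for small $\rho$.

Let $\mathbb G_N$ be the centered empirical process, scaled by $\sqrt N$. Put $X_N=\mathbb G_N(\ell\circ G_{\theta^\star})$, $Y_N=\mathbb G_N(\psi\circ G_{\theta^\star})$, and

$$R_N=\max_\omega\sup_{\theta\in\Theta_\rho}\big|\mathbb G_N\big(f(\omega,G_\theta)-f(\omega,G_{\theta^\star})\big)\big|.$$

By condition 3, the maximal inequality for finite-dimensional Lipschitz classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives

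$$\mathbb E R_N\le C_M\,\rho\qquad\text{for all $N$ and all small $\rho$}. \tag{A.5}$$

Since $J_\theta(\omega)\le J^\star$ on the ball,

$$\sqrt N\big(\hat U_N(\hat\omega)-J^\star\big)\le X_N-M|Y_N|+R_N .$$

The pair $(X_N,Y_N)$ converges in law to a Gaussian pair $(X,Y)$ with $Y\ne0$ almost surely. Choose $M$ so that $\mathbb P(X-M|Y|<-1)>1-\eta/2$. Then take $\rho$ small enough that $C_M\rho\le\eta/2$, and apply Markov's inequality to $R_N$. ∎

*Proof of Theorem A.1(i).* If $\mu(\omega)=0$, then (A.1) and Lemma A.6 give $\sigma(\omega)=0$. Under (B3), $\mu$ is therefore positive and Lipschitz on a compact set, so $\bar\mu>0$.

For (A.2) we use the covering argument of Zhang and Li. Take a net $\{\omega_j\}$ of mesh $\mu_0/(8L_\omega)$. Choose nonrandom $\theta_j\in\Theta_\rho$ with $J_{\theta_j}(\omega_j)\ge J^\star(\omega_j)+\frac34\mu_0$. By Hoeffding's inequality, the sample mean at $(\omega_j,\theta_j)$ falls more than $\mu_0/2$ below its expectation with probability at most $e^{-N\mu_0^2/(8L^2)}$. If this happens for no $j$, then $\hat U_N-J^\star\ge\mu_0/4$ on the net. This difference is $2L_\omega$-Lipschitz, so it is nonnegative on $\mathcal W$. ∎

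*Proof of Theorem A.1(ii).* Take a trap $\ell$ from Lemma A.5. We need $\psi\in C_c^\infty$, not $\nu$-almost surely zero, such that $u_\psi$ and its first two derivatives vanish at $e$.

If $\nu$ has infinite support, take disjointly supported bumps around sufficiently many support points. Some nontrivial linear combination meets these finitely many linear constraints. If the support is finite, it has at least two points, and we take $\psi$ constant near each of them, with mean zero.

Every $\ell+M\psi$ is then a trap. Compact support makes the Lipschitz constants in condition 3 bounded, so Lemma A.7 applies. ∎

### A.4 Proof of Theorem A.2

*Part (i).* Let $\ell=\sum_{k\ge1}\ell_k$ be the Hermite expansion of the centered loss. Then $\sum\|\ell_k\|_2^2=\sigma^2$ and $\sum k\|\ell_k\|_2^2=\kappa\sigma^2$. For $\xi\sim\nu$ and $0<s<1$, Mehler's formula gives

$$X_s:=u_\ell\big(\sqrt{1-s^2},\,s\xi\big)=\sum_{k\ge1}s^k\ell_k(\xi).$$

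Put $\phi(s)=\|X_s\|_2$. The function $\log\phi$ is convex in $\log s$ and has slope $\kappa$ at $s=1$. This is the Gaussian form of parabolic frequency monotonicity (Poon, 1996). For $s\le1/4$ it gives

$$\phi(s)\ge\sigma s^\kappa,\qquad \phi(\sqrt3\,s)\le3^{\kappa/2}\phi(s).$$

Hypercontractivity (Nelson, 1973) gives $\|X_s\|_4\le\phi(\sqrt3\,s)$, and Hölder's inequality gives $\|X_s\|_2^3\le\|X_s\|_1\|X_s\|_4^2$. Since $X_s$ has mean zero,

$$\mathbb E(X_s)_+=\tfrac12\|X_s\|_1\ge\tfrac12\,3^{-\kappa}\phi(s). \tag{A.6}$$

Choose $s=r/(4\sqrt{m+\kappa})\le1/4$ and $R=\sqrt{11(m+\kappa)}$. If $|\xi|\le R$, then

$$d\big(\sqrt{1-s^2},s\xi\big)^2\le ms^4+s^2R^2\le r^2,$$

so $X_s\le\mu$ by (A.1). Also $R\ge\sqrt m+\sqrt{10\kappa}$, so Gaussian concentration gives $\mathbb P(|\xi|>R)\le e^{-5\kappa}$. Using Cauchy–Schwarz, $e^{5/2}>12$ and $\kappa\ge1$,

$$\mathbb E(X_s)_+\le\mu+e^{-5\kappa/2}\phi(s)\le\mu+\tfrac14\,3^{-\kappa}\phi(s).$$

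Together with (A.6), this yields $\mu\ge\frac\sigma4(s/3)^\kappa$, which is (3.1).

*Part (ii).* The right side of (3.1) increases in $\sigma$ and decreases in $\kappa$, so $\mu_0\le\bar\mu$. Repeat the proof of (A.2), with Gaussian concentration in place of Hoeffding's inequality.

*Part (iii).* Put $n=\kappa/2$, an even integer. Let $\mathsf L_n$ be the Laguerre polynomial with parameter $m/2-1$ and zeros $0<x_1<\dots<x_n$. Take $\ell(z)=-\mathsf L_n(|z|^2/2)$. This function has pure Hermite degree $2n$, so it has the required value of $\kappa$. Its variance is

$$\sigma^2=\frac{\Gamma(n+m/2)}{n!\,\Gamma(m/2)}\ge\frac{(m/2)^n}{n!}.$$

With $t=1-a^2$, Mehler's formula gives

$$u_\ell(a,b)=-\frac1{n!}\prod_{j=1}^n\left(t\,x_j-\tfrac12|b|^2\right).$$

This holds first for $0<a<1$, and then for all $a$ because both sides are polynomials. As $n$ is even, $u_\ell>0$ requires factors of both signs, that is, $0<tx_1<|b|^2/2<tx_n$. Each factor then has modulus at most $t(x_n-x_1)$, with $t<\rho^2/(2x_1)$. Hence

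$$\mu\le\frac1{n!}\left(\frac{\rho^2\,(x_n-x_1)}{2x_1}\right)^n. \tag{A.7}$$

The zeros are the eigenvalues of the Jacobi matrix with diagonal entries $2j+m/2$ for $0\le j<n$, and off-diagonal entries $\sqrt{j(j+m/2-1)}$ for $1\le j<n$. For $m\ge64n$, Gershgorin's theorem gives $|x_j-m/2|\le2\sqrt{nm}\le m/4$. Therefore

$$\frac\mu\sigma\le\left(\frac{8\sqrt2\,\rho^2}m\right)^n\sqrt{\frac{n^n}{n!}}\le\left(\frac{5\rho}{\sqrt m}\right)^{\kappa}.$$

For the dense generator, use the one-dimensional version of $\ell$. Then $\mathbb E\,\ell(w\cdot Z+c)=u_\ell(|w|,c)$, and (A.7) gives $\mu\le C_\kappa\rho^\kappa$.

In both settings, with the notation of Lemma A.7,

$$X_N\le\sqrt N\big(\hat U_N-J^\star\big)\le X_N+\sqrt N\mu+R_N .$$

If $N^{1/(2\kappa)}\rho_N\to0$, the last two terms vanish in probability, by (A.7) and (A.5). The failure probability then tends to $1/2$.

If $N^{1/(2\kappa)}\rho_N\to\infty$, we may assume $\rho_N\le1/2$ by monotonicity. Part (i) gives $\sqrt N\mu\to\infty$. Chebyshev's inequality at a nonrandom worst-case parameter shows that the failure probability tends to $0$. ∎

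### A.5 Proof of Theorem A.3

*Part (i).* In the spherical case $Z_1$ is symmetric. Comparing the two tails in (2.2) shows that it has the form (2.1) with $z_0=\beta=0$. A spherical law is determined by one marginal, so $\nu\in\mathcal H_m$ and Theorem A.1 applies.

Now let $\nu=\bigotimes_j\nu_j$, and suppose $\mu(\omega)=0$. Let $\ell$ be the centered loss, and put

$$u=\mathbb E\,\ell(a_1Z_1+b_1,\dots,a_mZ_m+b_m).$$

For some neighborhood $O$ of $(1,0)$ in the plane, $u\le0$ on $O^m$, with equality at the identity. Let $S_j$ be the set that Lemma A.6 gives for $\nu_j$. Applying part (a) of that lemma to one coordinate at a time gives $u=0$ on $S_1\times\dots\times S_m$.

By part (b) and the Hahn–Banach theorem, the $\nu_j$-densities of $aZ_j+b$, for $(a,b)\in S_j$, span a dense subspace of $L^1(\nu_j)$. Their products therefore span a dense subspace of $L^1(\nu)$. Hence $\ell=0$ almost surely and $\sigma(\omega)=0$. The proof of (A.2) is unchanged.

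*Part (ii).* Say $j=1$. Take $\ell,\psi\in C_c^\infty(\mathbb R)$ from the proof of Theorem A.1(ii), applied to $Z_1$, and put $g=\ell+M\psi$. Conditions 1 and 3 of Lemma A.7 hold, the latter because $\mathbb E|Z|^2<\infty$. It remains to check condition 2.

In the spherical case, $\mathbb E\,g(w\cdot Z+c)=u_g(|w|,c)$, which has a local maximum at $(e_1,0)$.

In the independent case, absorb the means of $Z_2,\dots,Z_m$ into $c$ and discard constant coordinates. The gradient at $(e_1,0)$ is then zero. The Hessian is block diagonal, with blocks $\nabla^2u_g(e)\prec0$ and

$$\operatorname{Var}(Z_i)\,\mathbb E\,g''(Z_1)=\operatorname{Var}(Z_i)\,\partial_b^2u_g(e)<0,\qquad i\ge2 .$$

So $g$ is a trap for the dense generator as well.

*Part (iii).* Near the given input there is an open ball $D$ on which $G_\theta$ is affine for all $\theta$ close to $\theta^\star$, with coefficients polynomial in $\theta$. By injectivity, some affine map $P$ satisfies $PG_{\theta^\star}(z)=z$ on $D$. Write $PG_\theta(z)=A_\theta z+b_\theta$ on $D$, and let $D'$ be the concentric ball of half the radius.

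We first show that the family $(A,b)\mapsto\mathbb E\,\ell(AZ+b)$, with $\ell\in C_c^\infty(D')$, has a trap at $(I,0)$. Otherwise, Lemma A.4 and a rank-one decomposition of $Q$ give $\int\mathcal D\ell\,d\nu=0$ for all such $\ell$, where

$$\mathcal D\ell=\tfrac12\sum_{k\ge1}(A_kz+b_k)^\top\nabla^2\ell\,(A_kz+b_k)+(A_0z+b_0)\cdot\nabla\ell .$$

Since $Q\neq0$, for some $k\ge1$ and some $j$ the $j$th row of $(A_k,b_k)$ is nonzero.

The density $p$ of $\nu$ satisfies $\mathcal D^*p=0$ on $D'$, and hence everywhere by analyticity. So the identity holds for all $\ell\in C_c^\infty(\mathbb R^m)$. By a cutoff argument and finite variance, it also holds for $\ell(z)=g(z_j)$ with $g\in C_c^\infty(\mathbb R)$. For the trap $g$ of part (ii), the first-order term integrates to zero and the second-order terms have a strictly negative sum. This is a contradiction.

Let $\ell\in C_c^\infty(D')$ be a trap. Using disjoint bumps as before, choose a nonzero $\psi\in C_c^\infty(D')$ such that $\mathbb E\,\psi(AZ+b)$ and its first two derivatives vanish at $(I,0)$.

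It remains to transfer these functions to the outcome space. An injective piecewise affine map with finitely many pieces satisfies $|G_{\theta^\star}(z)|\ge c|z|-C$ for some $c>0$. So $G_{\theta^\star}(D^c)$ is closed and disjoint from the compact set $G_{\theta^\star}(\overline{D'})$. Choose a test function $\chi$ that equals $1$ near the latter set and has support disjoint from the former.

We have $|G_\theta(z)-G_{\theta^\star}(z)|\le C\|\theta-\theta^\star\|(1+|z|)$ near $\theta^\star$. Hence, for all $\theta$ close enough to $\theta^\star$ and all $z$,

$$\chi(G_\theta(z))\,\ell(PG_\theta(z))=\ell(A_\theta z+b_\theta).$$

Indeed, both sides vanish outside $D'$, and $\chi\circ G_\theta=1$ on $D'$. The same identity holds for $\psi$. Lemma A.7 now applies to $\chi\cdot(\ell\circ P)$ and $\chi\cdot(\psi\circ P)$. ∎
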